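\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Minimax $L_2$-Separation Rates in Testing\\ Convex Quadratic Constraints on a Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function in an ellipsoid $\Theta$ is observed in Gaussian white noise of level $n^{-1/2}$. We study the minimax $L_2$-separation distance $\rho^*$ for testing whether it lies in a closed convex set $C\subseteq\Theta$. We assume that $C$ is cut out by an $m$-dimensional cone of convex quadratic inequalities, for instance by $m$ ellipsoids of arbitrary orientation. From the curvature of $C$ we define radii $\kappa_1\le\kappa_m\le\sqrt m\,\kappa_1$ and prove
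$$\kappa_1\lesssim\rho^*\lesssim\kappa_m$$
without logarithmic factors. The lower bound requires that $C\subseteq\gamma\Theta$ for some $\gamma<1$ and that the longest semi-axis of $\Theta$ is at least $n^{-1/2}$. For bounded $m$ this determines the rate of every such pair $(C,\Theta)$. If $\Theta$ is a Sobolev ball of smoothness $t$ and $m\le n^{1/(2t+1)}$, the bounds read
$$n^{-\frac{t}{2t+1/2}}\lesssim\rho^*\lesssim\big(n/\sqrt m\big)^{-\frac{t}{2t+1/2}},$$
and for each such $m$ some null hypothesis attains the upper one. The signal detection rate that Gutzeit obtained for a wavelet Sobolev null is the case $m=1$. As $m$ grows, the worst-case rate moves from the detection rate to the estimation rate.
\end{abstract}

\noindent\textbf{MSC:} 62G10.\quad
\textbf{Keywords:} minimax hypothesis testing, composite null hypothesis, Gaussian white noise, ellipsoid, curvature, Moreau envelope.

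\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
Let $n\ge1$, let $W$ be a standard Brownian motion and consider the observation
\begin{equation}\label{eq:model}
\mathrm dY(x)=f(x)\,\mathrm dx+n^{-1/2}\,\mathrm dW(x),\qquad x\in[0,1],
\end{equation}
of an unknown element $f$ of $\mathcal H=L_2([0,1])$. Only the Hilbert space structure will matter, so we also allow $\mathcal H=\R^d$ with $Y\sim\mathcal N(f,I/n)$. The law of $Y$ is denoted by $\PR_f$, the norm of $\mathcal H$ by $\|\cdot\|$ and the associated distance by $\dist$.

\paragraph{Testing problem}
We are given an ellipsoid $\Theta$ known to contain $f$ and a non-empty closed convex set $C\subseteq\Theta$. For $\rho>0$ we test
\begin{equation}\label{eq:problem}
H_0:\ f\in C\qquad\text{vs.}\qquad H_1:\ f\in\Theta,\ \dist(f,C)>\rho .
\end{equation}
For a fixed $\eta\in(0,1)$, the minimax separation distance is
$$\rho^*(C,\Theta)=\inf\Big\{\rho>0:\ \exists\text{ test }\varphi\text{ with }\sup_{H_0}\PR_f(\varphi=1)+\sup_{H_1}\PR_f(\varphi=0)\le\eta\Big\}.$$
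We want to know which features of $C$ determine its order.

\paragraph{Related questions and literature}
For $C=\{0\}$ this is signal detection, whose rate is known for every ellipsoid \cite{IS,Bar}. Over the Sobolev ball $B_t(R)$ it is $n^{-t/(2t+1/2)}$. Wei and Wainwright \cite{WW} bound the rate for other single points of an ellipsoid by localised Kolmogorov widths.

Large null hypotheses appear in the theory of adaptive confidence sets. When $C$ is a ball of smoothness $s>t$, the test of Bull and Nickl \cite{BN} achieves the larger of the detection rate and the rate $n^{-s/(2s+1)}$ of estimation over $C$. This raised the question of how the complexity of $C$ enters $\rho^*$. Carpentier \cite{Car} showed that the detection rate suffices for wavelet $(s,2,\infty)$-Besov balls, and Gutzeit \cite{Gut} showed the same for the wavelet Sobolev ball $B_s(R)$. Both proofs work along the resolution levels of a basis that diagonalises both hypotheses. In contrast, testing positivity, monotonicity or convexity is almost as hard as estimation \cite{JN}. Comminges and Dalalyan \cite{CD} test whether one diagonal quadratic functional vanishes, and measure separation by the value of that functional. Kania et al.\ \cite{KMWB} test $\ell_p$-balls under $\ell_p$-separation.

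Blanchard, Carpentier and Gutzeit \cite{BCG} study general convex $C$ in $\Theta=\R^d$. They find the rates for half-spaces and Euclidean balls, and for the orthant up to logarithms. They also give an upper bound in terms of balls that touch the boundary of $C$ from inside. As that bound is not sharp even for a ball, they ask for a finer geometric quantity that describes $\rho^*$.

We give such a quantity for null hypotheses defined by boundedly many convex quadratic inequalities, in finite and infinite dimension. It is the Hilbert--Schmidt norm of the quadrics that touch $C$ from outside. It yields an upper bound $\kappa_m$, where $m$ is the dimension of the cone of inequalities (Theorem \ref{thm:UB}). It also yields a lower bound $\kappa_1\ge\kappa_m/\sqrt m$, provided $C\subseteq\gamma\Theta$ with $\gamma<1$ and $\Theta$ has a semi-axis of length at least $n^{-1/2}$ (Theorem \ref{thm:LB}). Under these conditions we obtain an explicit rate for any two centred ellipsoids, whatever their relative orientation (Corollary \ref{cor:ell}). Inside a Sobolev ball, every such null hypothesis with bounded $m$ has exactly the detection rate (Corollary \ref{cor:sob}). For growing $m\le n^{1/(2t+1)}$, the worst-case cost of the null hypothesis is that $n$ is replaced by $n/\sqrt m$ (Theorem \ref{thm:sharp}).

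\section{Setting}
\paragraph{Ellipsoids and projections}
Let $(e_i)$ be an orthonormal basis of $\mathcal H$ and
$$\Theta=\{h:\|h\|_\Theta\le1\},\qquad\|h\|_\Theta^2=\sum_i a_i^{-2}\ip h{e_i}^2,\qquad a_1\ge a_2\ge\dots>0 .$$
We consider two cases. In the \emph{compact case} the semi-axes $a_i$ are finite, and tend to $0$ if $\dim\mathcal H=\infty$. In the \emph{unrestricted case} $\Theta=\mathcal H=\R^d$, all $a_i$ equal $\infty$, and we assume $C\ne\R^d$. For $r>0$, let $P_r$ be the orthogonal projection onto the finite-dimensional space $V_r=\operatorname{span}\{e_i:a_i>r\}$. Then
\begin{equation}\label{eq:bias}
\|f-P_rf\|\le r\qquad\text{for all }f\in\Theta .
\end{equation}
The main example is the Sobolev ball of \cite{Gut},
$$B_t(R)=\Big\{h:\ \sum_{j\ge2}4^{jt}\sum_{k=1}^{2^j}\ip h{\psi_{j,k}}^2\le R^2\Big\},\qquad t,R>0,$$
where $(\psi_{j,k})$ is an orthonormal wavelet basis.

\paragraph{Quadratic dimension of the null hypothesis}
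Let $\mathcal D$ be a linear subspace of $\mathcal H$, not necessarily closed. A \emph{convex quadratic with domain $\mathcal D$} is a lower semicontinuous function $q:\mathcal H\to(-\infty,\infty]$ which is infinite outside $\mathcal D$ and satisfies
$$q(h)=\omega(h,h)+2\ell(h)+c,\qquad h\in\mathcal D,$$
with $\omega$ a symmetric positive semidefinite bilinear form, $\ell$ linear and $c\in\R$.

\begin{defn}
The set $C$ has \emph{quadratic dimension at most $m$} if
$$C=\{h:\ q(h)\le0\text{ for all }q\in\mathcal K\},$$
where $\mathcal K$ is a non-empty family of convex quadratics with a common domain $\mathcal D$, is closed under sums and positive multiples, and spans a space of functions on $\mathcal D$ of dimension at most $m$.
\end{defn}

The ball $B_s(R)$ has quadratic dimension $1$. So does the classical Sobolev ball $\{\|h\|^2+\|h^{(s)}\|^2\le R^2\}$, and more generally $\{Tu:\|u\|\le1\}$ for any bounded operator $T$. If $q_1,\dots,q_m$ are convex quadratics with arbitrary domains, then $\{q_1\le0,\dots,q_m\le0\}$ has quadratic dimension at most $m$: take $\mathcal K=\{\sum\alpha_iq_i:\alpha_i>0\}$. In general $\mathcal K$ may have many more than $m$ extreme rays. No relation between the quadratics and the basis $(e_i)$ is assumed.

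\paragraph{Curvature and critical radii}
For $r\ge0$, let $\mathcal A(r)$ be the set of self-adjoint operators $0\preceq A\preceq I$ for which there are $x\in C$ and $v\in\mathcal H$ with $\|v\|\le r$ and
\begin{equation}\label{eq:adm}
2\ip v{h-x}+\ip{h-x}{A(h-x)}\le\frac1n\qquad\text{for all }h\in C .
\end{equation}
Up to the slack $1/n$, this says that a quadric encloses $C$ and touches it at $x$ with normal $v$. The flatter $C$ is near $x$, the smaller $A$ has to be. With $\|\cdot\|_\HS$ the Hilbert--Schmidt norm, put
\begin{equation}\label{eq:kappa}
H(r)=\sup_{A\in\mathcal A(r)}\|P_rAP_r\|_\HS,\qquad
\kappa_m=\inf\Big\{r\ge\sqrt{m/n}:\ \sqrt m\,H(r)\le nr^2\Big\}.
\end{equation}
These definitions make sense for any $C$ and do not involve $\mathcal K$. Multiplying \eqref{eq:adm} by $r/r'$ shows that
\begin{equation}\label{eq:scale}
A\in\mathcal A(r'),\ r'\ge r>0\quad\Longrightarrow\quad (r/r')A\in\mathcal A(r).
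\end{equation}
Since $V_{r'}\subseteq V_r$, the ratio $H(r)/r$ is non-increasing. Hence every $r>\kappa_m$ satisfies both inequalities in the definition of $\kappa_m$, and
\begin{equation}\label{eq:k1km}
\kappa_1\le\kappa_m\le\sqrt m\,\kappa_1<\infty .
\end{equation}

\section{Main results}
\subsection{Upper Bound}
\paragraph{The test}
Let $C$ have quadratic dimension at most $m$, fix $r>\kappa_m$ and let $\widehat f$ be the projection of the observation onto $V_r$. Thus $\widehat f=P_rf+n^{-1/2}g$ with $g$ standard Gaussian in $V_r$. We estimate $D(P_rf)$, where $D(\theta)=\dist(\theta,C)^2$.

For $q\in\mathcal K$, consider the Moreau envelope \cite{Mor}
$$Q_q(\theta)=\min_{h\in\mathcal H}\big\{\|h-\theta\|^2+q(h)\big\}.$$
It is concave in $q$, and $\sup_qQ_q=D$ by duality. In $\theta$ it is a quadratic polynomial whose quadratic part is given by an operator $0\preceq A_q\preceq I$ (Lemmas \ref{lem:env} and \ref{lem:dual}). An unbiased estimator of $Q_q(P_rf)$ is therefore
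$$\widehat Q_q=Q_q(\widehat f\,)-n^{-1}\tr(P_rA_qP_r).$$
Instead of maximising $\widehat Q_q$, we compare two exponential averages. Choose a polytope $\Lambda\subseteq\mathcal K$ such that
\begin{equation}\label{eq:Lambda}
\sup_{q\in\Lambda}Q_q(\theta)\ge D(\theta)-1/n
\end{equation}
for all $\theta\in P_r\Theta$. Section \ref{sec:concl} shows that this is possible in the compact case and gives the modification for the unrestricted case. Let $\mathrm dq$ be Lebesgue measure on the affine hull of $\Lambda$ (a unit mass if $\Lambda$ is a point), and define
\begin{equation}\label{eq:Dhat}
\widehat D_\beta=\frac1\beta\ln\frac{\int_\Lambda\exp(2\beta\widehat Q_q)\,\mathrm dq}{\int_\Lambda\exp(\beta\widehat Q_q)\,\mathrm dq}.
\end{equation}
Our test is
\begin{equation}\label{eq:test}
\varphi=\mathbf 1\{\widehat D_\beta>2\tau\},\qquad\beta=\frac m{880\,r^2},\qquad\tau=2700\Big(1+\frac ym\Big)r^2,\qquad y=\ln\frac{26}\eta .
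\end{equation}

\begin{thm}\label{thm:UB}
Let $C\subseteq\Theta$ have quadratic dimension at most $m$ and let $r>\kappa_m$. If $\rho\ge3\sqrt\tau$, both worst-case error probabilities of the test \eqref{eq:test} in problem \eqref{eq:problem} are at most $\eta/2$. Hence
$$\rho^*(C,\Theta)\le160\,\sqrt{1+\frac{\ln(26/\eta)}m}\;\kappa_m .$$
\end{thm}

\subsection{Remark on the relation to \cite{Gut}}
For $C=B_s(R)$ the cone $\mathcal K$ is a ray, parametrised by $\alpha>0$, and
$$Q_\alpha(f)=\sum_{j,k}\frac{\alpha4^{js}}{1+\alpha4^{js}}\ip f{\psi_{j,k}}^2-\alpha R^2 .$$
The multiplier $\alpha$ plays the part of the level at which Gutzeit truncates the Sobolev norm. His Lemma 5.3 finds a level where the excess of the truncated norm dominates the standard deviation of its estimator. That lemma is the prototype of Lemma \ref{lem:self} below, which bounds the variance of $\widehat Q_q$ in terms of the duality gap $D-Q_q$.

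The search for the right multiplier has to be handled differently. In \cite{Gut} a union bound over the levels costs only a constant, because their dimensions grow geometrically. A general cone has no such levels, and $\Lambda$ may be arbitrarily large. The ratio in \eqref{eq:Dhat} removes all dependence on the size of $\Lambda$, and concavity in $q$ leaves only its dimension. The underlying volume comparison is familiar from universal portfolios \cite{BK}. Audibert and Catoni \cite{AC} compare partition functions at two temperatures to remove logarithms from risk bounds in regression.

\subsection{Lower Bound}
The lower bound makes no assumption on the quadratic dimension.

\begin{thm}\label{thm:LB}
Let $\gamma\in(0,1)$ and $a_1\ge n^{-1/2}$. There is $c>0$, depending only on $\eta$ and $\gamma$, such that every non-empty closed convex $C\subseteq\gamma\Theta$ with $C\neq\Theta$ satisfies
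$$\rho^*(C,\Theta)\ge c\,\kappa_1 .$$
\end{thm}

In the unrestricted case the conditions on $\gamma$ and $a_1$ hold automatically. By \eqref{eq:k1km}, under the assumptions of both theorems,
$$\kappa_1\lesssim\rho^*(C,\Theta)\lesssim\sqrt m\,\kappa_1 ,$$
so $\kappa_1$ is the minimax rate whenever $m$ is bounded. The power of $m$ cannot be lowered. For the orthant in $\R^m$ we have $\mathcal A(r)=\{0\}$ and $\kappa_1=n^{-1/2}$, whereas $\rho^*\gtrsim\sqrt{m/n}\,(\ln m)^{-3/2}$ for $\eta<8/9$ and large $m$ \cite[Theorem 3.6]{BCG}.

For a single ellipsoid, $\kappa_1$ can be computed.

\begin{cor}\label{cor:ell}
Let $T\succeq0$ be a compact operator with operator norm $\|T\|$. Suppose that $C=\{Tu:\|u\|\le1\}\subseteq\gamma\Theta$ with $\gamma<1$, and that $a_1\ge n^{-1/2}$. Then, with constants depending only on $\eta$ and $\gamma$,
$$\rho^*(C,\Theta)\asymp\inf\Big\{r\ge n^{-1/2}:\ \Big\|P_r\Big(I+\frac{T^2}{r\|T\|+r^2}\Big)^{-1}P_r\Big\|_\HS\le nr^2\Big\}.$$
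\end{cor}

Here $T$ need not commute with $P_r$. Taking $T=0$ recovers the detection rate over ellipsoids \cite{Bar}. Taking $\Theta=\R^d$ and $T$ a multiple of $I$ recovers the rate for Euclidean balls \cite[Theorem 5.1]{BCG}.

For Sobolev alternatives, write
$$\rho_{n,m}=\big(n/\sqrt m\big)^{-\frac t{2t+1/2}},\qquad1\le m\le n^{\frac1{2t+1}} .$$
At the two ends of this range, $\rho_{n,m}$ equals the detection rate and the estimation rate $n^{-t/(2t+1)}$.

\begin{cor}\label{cor:sob}
Let $\gamma\in(0,1)$, $n\ge16^t/R^2$ and $1\le m\le n^{1/(2t+1)}$. Every non-empty $C\subseteq B_t(\gamma R)$ of quadratic dimension at most $m$ satisfies
$$\rho_{n,1}\lesssim\rho^*(C,B_t(R))\lesssim\rho_{n,m},$$
with constants depending only on $\eta,\gamma,t,R$. The upper bound also holds for $\gamma=1$.
\end{cor}

For $s>t$ we have $B_s(R)\subseteq B_t(4^{t-s}R)$, so the rate in \cite{Gut} is a special case. It does not depend on $s$ because $B_s(R)$ has quadratic dimension $1$ for every $s$. Our last theorem shows that the dependence on $m$ is sharp.

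\begin{thm}\label{thm:sharp}
There is $c>0$, depending only on $\eta,t,R$, such that the following holds for all $n\ge16^t/R^2$ and all integers $1\le m\le n^{1/(2t+1)}$.
\begin{enumerate}
\item[(a)] Some $C\subseteq B_t(R/2)$ of quadratic dimension at most $m$ has $\rho^*(C,B_t(R))\ge c\,\rho_{n,m}$.
\item[(b)] Some $C\subseteq B_t(R/2)$ defined by at most $m$ convex quadratic inequalities has $\rho^*(C,B_t(R))\ge c\,\rho_{n,m}/\ln^2(2m)$.
\end{enumerate}
\end{thm}

\section{Alternative settings}\label{sec:alt}
The three propositions of this section are proved in Section \ref{sec:altproofs}.

\paragraph{Estimating the distance}
With a data-dependent $\beta$, the statistic \eqref{eq:Dhat} also measures by how much $H_0$ is violated.

\begin{prop}\label{prop:est}
Let $C\subseteq B_t(R)$ have quadratic dimension at most $m\le n^{1/(2t+1)}$. There are a constant $K=K(\eta,t,R)$ and an estimator $\widehat\delta$ with
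$$\sup_{f\in B_t(R)}\PR_f\big(|\widehat\delta-\dist(f,C)|>K\rho_{n,m}\big)\le\eta/2 .$$
\end{prop}

An estimator yields a test, so by Theorem \ref{thm:sharp} this rate is optimal in the worst case over $C$.

\paragraph{Heteroscedastic and non-Gaussian noise}
As suggested in \cite{Car,Gut}, two independent observations make it unnecessary to know the noise variance.

\begin{prop}\label{prop:het}
In the compact case, suppose that we observe $\widehat f^{(i)}=P_rf+n^{-1/2}g^{(i)}$ for $i=1,2$. Let the $g^{(i)}\in V_r$ be independent, with unknown laws satisfying $\EW e^{\ip w{g^{(i)}}}\le e^{\|w\|^2/2}$ for all $w$. Then the error bounds of Theorem \ref{thm:UB} hold for the test \eqref{eq:test} built from
$$\widehat Q_q=Q_q\Big(\frac{\widehat f^{(1)}+\widehat f^{(2)}}2\Big)-\frac14\ip{\widehat f^{(1)}-\widehat f^{(2)}}{A_q(\widehat f^{(1)}-\widehat f^{(2)})}.$$
\end{prop}

This covers two copies of \eqref{eq:model} in which $\mathrm dW(x)$ is multiplied by an unknown function bounded by $1$ in absolute value.

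\paragraph{Non-convex constraints}
Convexity cannot be dropped from Corollary \ref{cor:sob}.

\begin{prop}\label{prop:nonconvex}
For all large $n$ there are five continuous polynomials of degree at most two on $L_2([0,1])$ whose common zero set $C'$ is contained in $B_t(R)$ and satisfies $\rho^*(C',B_t(R))\ge c(\eta,t,R)\,n^{-t/(2t+1)}$.
\end{prop}

\paragraph{Open problems}
Theorem \ref{thm:LB} excludes sets $C$ that reach the boundary of $\Theta$, where the local effects studied in \cite{WW} arise. For growing $m$ we do not locate the rate of an individual $C$ between $\kappa_1$ and $\kappa_m$, and we do not know whether \eqref{eq:Dhat} can be computed in time polynomial in $m$. Finally, the null hypothesis of \cite{Car} is described by infinitely many inequalities, and we do not recover the theorem proved there.

\section{Proof of Theorem \ref{thm:UB}}\label{sec:UB}
\subsection{General preparations}
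\paragraph{Normalisation}
Multiply $f$, $C$, $\Theta$ and $r$ by $\sqrt n$, and replace each $q$ by $nq(\cdot/\sqrt n)$. This changes neither the operators nor the test. In Sections \ref{sec:UB} and \ref{sec:LB} we therefore take $n=1$.

\paragraph{Envelopes and duality}
Fix $\theta\in\mathcal H$. Each $q\in\mathcal K$ is proper, convex and lower semicontinuous, so the minimum defining $Q_q(\theta)$ is attained at a unique $z_q\in\mathcal D$. Put $v_q=\theta-z_q$. Being an infimum of affine functions of $q$, the value $Q_q(\theta)$ is concave in $q$.

\begin{lemma}\label{lem:env}
There is an operator $0\preceq A_q\preceq I$, independent of $\theta$, such that for all $h,w\in\mathcal H$
\begin{align}
Q_q(\theta+w)&=Q_q(\theta)+2\ip{v_q}w+\ip w{A_qw},\label{eq:env1}\\
\|h-\theta\|^2+q(h)&\ge Q_q(\theta)+\|h-z_q\|^2,\label{eq:env2}\\
q(h)&\ge q(z_q)+2\ip{v_q}{h-z_q}+\ip{h-z_q}{A_q(h-z_q)}.\label{eq:env3}
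\end{align}
\end{lemma}
\begin{proof}
The first-order condition at $z_q$ gives
\begin{equation}\label{eq:foc}
q(z_q+u)=q(z_q)+2\ip{v_q}u+\omega(u,u),\qquad u\in\mathcal D .
\end{equation}
Consequently
\begin{equation}\label{eq:expand}
\|z_q+u-\theta-w\|^2+q(z_q+u)=Q_q(\theta)+2\ip{v_q}w+\|u-w\|^2+\omega(u,u).
\end{equation}
Equip $\mathcal H\times\mathcal D$ with the semi-inner product $\ip\cdot\cdot\oplus\omega$. Then $\inf_{u\in\mathcal D}\{\|u-w\|^2+\omega(u,u)\}$ is the squared distance from $(w,0)$ to a linear subspace, hence a quadratic form in $w$. It lies between $0$ and $\|w\|^2$, so it equals $\ip w{A_qw}$ with $0\preceq A_q\preceq I$. Minimising \eqref{eq:expand} over $u$ gives \eqref{eq:env1}, and taking $w=0$ gives \eqref{eq:env2}. Since $\ip u{A_qu}\le\omega(u,u)$ on $\mathcal D$, \eqref{eq:foc} gives \eqref{eq:env3}. Both inequalities are trivial for $h\notin\mathcal D$.
\end{proof}

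The next lemma is Lagrangian duality. We include a proof because no constraint qualification is assumed.

\begin{lemma}\label{lem:dual}
We have $\sup_{q\in\mathcal K}Q_q(\theta)=D(\theta)$.
\end{lemma}
\begin{proof}
Call the supremum $M$. Taking $h\in C$ in the definition of $Q_q$ shows $M\le D(\theta)$. Suppose that $Q_q(\theta),Q_{q'}(\theta)\ge M-\varepsilon$. Average \eqref{eq:env2} for $q$ and $q'$ at $h=z_{(q+q')/2}$. This gives $M\ge M-\varepsilon+\frac14\|z_q-z_{q'}\|^2$. So there is a point $z$ with $z_q\to z$ whenever $Q_q(\theta)\to M$.

Fix $q'\in\mathcal K$. For $\varepsilon\in(0,1)$ choose $q$ with $Q_q(\theta)\ge M-\varepsilon^2$, and put $q_\varepsilon=(1-\varepsilon)q+\varepsilon q'$ and $z_\varepsilon=z_{q_\varepsilon}$. By concavity $Q_{q_\varepsilon}(\theta)\to M$ as $\varepsilon\to0$, so $z_\varepsilon\to z$. Moreover,
$$M\ge Q_{q_\varepsilon}(\theta)\ge(1-\varepsilon)(M-\varepsilon^2)+\varepsilon\big(\|z_\varepsilon-\theta\|^2+q'(z_\varepsilon)\big),$$
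so the last bracket is at most $M+\varepsilon$. Lower semicontinuity yields $\|z-\theta\|^2+q'(z)\le M$ for every $q'\in\mathcal K$. Large multiples of $q'$ show that $z\in C$. Small multiples then show that $D(\theta)\le\|z-\theta\|^2\le M$.
\end{proof}

\paragraph{Concentration of $\widehat Q_q$}
From now on $\theta=P_rf$, and we abbreviate $D=D(\theta)$ and $Q_q=Q_q(\theta)$. By \eqref{eq:env1}, the estimation error is
$$E_q:=\widehat Q_q-Q_q=2\ip{v_q}g+\ip g{A_qg}-\tr(P_rA_qP_r).$$
Let $b_i\in[0,1]$ be the eigenvalues of $P_rA_qP_r$ on $V_r$, and let $w_i$ be the coordinates of $P_rv_q$ in an orthonormal eigenbasis. For $|\lambda|\le1/4$,
\begin{equation}\label{eq:mgf}
\ln\EW e^{\lambda E_q}=\sum_i\Big(-\frac12\ln(1-2\lambda b_i)-\lambda b_i+\frac{2\lambda^2w_i^2}{1-2\lambda b_i}\Big)\le2\lambda^2\|P_rA_qP_r\|_\HS^2+4\lambda^2\|v_q\|^2 .
\end{equation}

\subsection{Preliminary Bounds on $v_q$ and $A_q$}
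The definition of $H$ involves only quadrics that nearly touch $C$, and most elements of $\mathcal K$ do not. The next lemma exchanges slack for a longer normal vector.

\begin{lemma}\label{lem:trade}
Let $x\in C$, $v\in\mathcal H$, $0\preceq A\preceq I$ and $\delta\ge0$ satisfy
$$2\ip v{h-x}+\ip{h-x}{A(h-x)}\le\delta\qquad\text{for all }h\in C .$$
Then $A/2\in\mathcal A(\|v\|+\sqrt\delta)$.
\end{lemma}
\begin{proof}
The function $F(h)=2\ip v{h-x}+\frac12\ip{h-x}{A(h-x)}$ vanishes at $x$ and is at most $\delta$ on $C$. Choose $x'\in C$ with $F(x')\ge\max(0,\sup_CF-1)$. The assumption at $h=x'$ gives $\frac12\ip{x'-x}{A(x'-x)}\le\delta-F(x')\le\delta$. As $A^2\preceq A$, the vector $v'=v+\frac12A(x'-x)$ has norm at most $\|v\|+\sqrt\delta$. Finally, for $h\in C$,
$$2\ip{v'}{h-x'}+\tfrac12\ip{h-x'}{A(h-x')}=F(h)-F(x')\le1 .\qedhere$$
\end{proof}

\begin{lemma}\label{lem:self}
For $q\in\mathcal K$ let $\Delta_q=D-Q_q\ge0$. Then
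$$\|v_q\|^2\le2(D+\Delta_q),\qquad\|P_rA_qP_r\|_\HS^2\le40\,\frac{H(r)^2}{r^2}\,(r^2+D+\Delta_q).$$
\end{lemma}
\begin{proof}
Let $x$ be the projection of $\theta$ onto $C$ and put $w=x-z_q$. Since $q(x)\le0$, \eqref{eq:env2} gives $\|w\|^2\le\Delta_q$. As $v_q=\theta-x+w$, we get $\|v_q\|\le\sqrt D+\sqrt{\Delta_q}$, which proves the first claim.

For $h\in C$ we have $q(h)\le0$. Substituting $h-z_q=(h-x)+w$ in \eqref{eq:env3} and dropping the non-negative term $\ip w{A_qw}$ gives
$$2\ip{v_q+A_qw}{h-x}+\ip{h-x}{A_q(h-x)}\le-q(z_q)-2\ip{v_q}w .$$
Here $q(z_q)=Q_q-\|v_q\|^2$ and $D=\|v_q-w\|^2$, so the right-hand side equals $\Delta_q-\|w\|^2\le\Delta_q$. Also $\|v_q+A_qw\|\le\sqrt D+2\sqrt{\Delta_q}$. By Lemma \ref{lem:trade}, $A_q/2\in\mathcal A(r')$ with $r'=\sqrt D+3\sqrt{\Delta_q}$. Now \eqref{eq:scale} gives $\|P_rA_qP_r\|_\HS\le2H(r)\max(1,r'/r)$, and it remains to note that $r'^2\le10(D+\Delta_q)$.
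\end{proof}

\subsection{Estimation of the maximum of a concave function}
The following lemma needs a bound for each $q$ separately. Beyond measurability, it assumes nothing about the joint law of the errors.

\begin{lemma}\label{lem:agg}
Let $\Lambda$ be a polytope of dimension at most $m$ and let $q\mapsto Q_q$ be concave on $\Lambda$ with finite supremum $M$. Let $\widehat Q_q=Q_q+E_q$ be jointly measurable. Suppose that $b_0,b_1\ge0$ and $\beta>0$ satisfy $4\beta b_1\le1$ and
$$\ln\EW e^{\lambda E_q}\le\lambda^2\big(b_0+b_1(M-Q_q)\big)\qquad\text{for }q\in\Lambda,\ |\lambda|\le2\beta .$$
Then for $y>0$, with probability at least $1-4e^{-y}$,
$$|\widehat D_\beta-M|\le5\beta b_0+\frac{3m+2y}\beta .$$
\end{lemma}
\begin{proof}
Put $\phi(q)=M-Q_q$, a convex function with infimum $0$, and $Z(\lambda)=\int_\Lambda e^{-\lambda\phi(q)}\,\mathrm dq$. We first show that
\begin{equation}\label{eq:doubling}
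Z(\lambda)\le Z(\alpha\lambda)\le\alpha^{-m}Z(\lambda),\qquad\lambda>0,\ 0<\alpha\le1 .
\end{equation}
The first inequality holds because $\phi\ge0$. For the second, take $q_0$ with $\phi(q_0)\le\varepsilon$. The map $q\mapsto(1-\alpha)q_0+\alpha q$ sends $\Lambda$ into itself and has Jacobian at least $\alpha^m$. At the image of $q$, the function $\phi$ is at most $\varepsilon+\alpha\phi(q)$. Thus $Z(\lambda)\ge\alpha^me^{-\lambda\varepsilon}Z(\alpha\lambda)$, and we let $\varepsilon\to0$.

For $\lambda\in\{\beta,2\beta\}$, let $\pi_\lambda$ be the non-random probability measure with density $e^{-\lambda\phi}/Z(\lambda)$, and let $X_\lambda=\int e^{\lambda E_q}\,\pi_\lambda(\mathrm dq)$. By the definition \eqref{eq:Dhat},
$$\beta(\widehat D_\beta-M)=\ln X_{2\beta}-\ln X_\beta+\ln\frac{Z(2\beta)}{Z(\beta)}.$$
By \eqref{eq:doubling}, the last term lies in $[-m\ln2,0]$. Jensen's inequality gives $X_\lambda^{-1}\le\int e^{-\lambda E_q}\,\pi_\lambda(\mathrm dq)$. Using Fubini's theorem, the assumption and $\lambda b_1\le1/2$, we obtain for both signs
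$$\EW X_\lambda^{\pm1}\le e^{\lambda^2b_0}\,\frac{Z(\lambda(1-\lambda b_1))}{Z(\lambda)}\le2^me^{\lambda^2b_0}.$$
By Markov's inequality, $|\ln X_\lambda|\le\lambda^2b_0+m\ln2+y$ with probability at least $1-2e^{-y}$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Conclusion}\label{sec:concl}
\paragraph{Choice of $\Lambda$}
The functions $Q_q$ and $D$ are continuous in $\theta$. By Lemma \ref{lem:dual}, the open sets $\{Q_q>D-1\}$, $q\in\mathcal K$, cover $V_r$. Any compact subset of $V_r$ is covered by finitely many of them, and the convex hull $\Lambda$ of the corresponding $q$ satisfies \eqref{eq:Lambda} on that subset. In the compact case we apply this to $P_r\Theta$.

For each $\theta$, the concave function $q\mapsto Q_q(\theta)$ is bounded on $\Lambda$ and continuous on its relative interior. The same then holds for the coefficients of the polynomial $Q_q$ on $V_r$. So \eqref{eq:Dhat} is well defined and measurable.

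\paragraph{Accuracy of $\widehat D_\beta$}
Suppose that \eqref{eq:Lambda} holds at $\theta=P_rf$, so that $M=\sup_\Lambda Q_q\in[D-1,D]$. Since $r>\kappa_m$, we have $r^2\ge m\ge1$ and $H(r)^2/r^2\le r^2/m$. By \eqref{eq:mgf} and Lemma \ref{lem:self}, for $|\lambda|\le1/4$,
$$\ln\EW e^{\lambda E_q}\le\frac{88r^2}m\lambda^2(r^2+D+\Delta_q)\le\frac{88r^2}m\lambda^2\big(2r^2+D+(M-Q_q)\big).$$
Lemma \ref{lem:agg} applies with $b_1=88r^2/m$, $b_0=b_1(2r^2+D)$ and $\beta=1/(10b_1)$, which is the value in \eqref{eq:test}. With probability at least $1-4e^{-y}$,
\begin{equation}\label{eq:accuracy}
|\widehat D_\beta-D|\le1+r^2+\frac D2+880r^2\Big(3+\frac{2y}m\Big)\le\frac D2+\tau .
\end{equation}

In the unrestricted case, put $r_0=\sqrt d+\sqrt{2y}$, so that $\PR(\|g\|>r_0)\le e^{-y}$. For each integer $k\ge0$, let $\Lambda_k$ satisfy \eqref{eq:Lambda} on the centred ball of radius $(k+1)r_0$. The test uses $\Lambda_k$ with $k=\lceil\|\widehat f\|/r_0\rceil$. On the event $\|g\|\le r_0$, this index takes one of at most three non-random values, each with $\|\theta\|\le(k+1)r_0$. A union bound shows that in both cases \eqref{eq:accuracy} holds with probability at least $1-13e^{-y}=1-\eta/2$.

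\paragraph{Error probabilities}
Assume \eqref{eq:accuracy}. Under $H_0$, \eqref{eq:bias} gives $D\le r^2$, so $\widehat D_\beta\le\frac32r^2+\tau\le2\tau$. Under $H_1$ with $\rho\ge3\sqrt\tau$, it gives $\sqrt D>3\sqrt\tau-r>\sqrt{6\tau}$, so $\widehat D_\beta\ge D/2-\tau>2\tau$. The test is therefore correct in both cases. Since $3\sqrt{2700}<160$, letting $r\downarrow\kappa_m$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:LB}}\label{sec:LB}
\subsection{Description of the Strategy}
We use the standard comparison of mixtures \cite{IS,Bar}. For a prior $\nu$, write $\PR_\nu=\int\PR_f\,\nu(\mathrm df)$, and let $\TV$ be the total variation distance, with values in $[0,1]$. Let $\nu_0$ be a prior on $C$ and $\nu_1$ a prior on $\Theta$. Averaging the errors of a test over these priors shows that
\begin{equation}\label{eq:lecam}
\TV(\PR_{\nu_0},\PR_{\nu_1})+\nu_1\big(\dist(f,C)\le\rho\big)<1-\eta\quad\Longrightarrow\quad\rho^*(C,\Theta)\ge\rho .
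\end{equation}
We take $\nu_0$ to be the point mass at a contact point in \eqref{eq:adm}, and perturb this point tangentially with covariance proportional to a compression of $A$. To keep the perturbation inside $\Theta$, we first add a part of the quadratic form of $\Theta$ to $A$.

\subsection{Application to our Problem}
Put $c_0=\min\{(1-\gamma)^2/4,(1-\eta)/5\}$ and, for $r>0$,
\begin{equation}\label{eq:G}
G_r=\sum_{i:\,a_i>r}\frac{r^2}{a_i^2}\,e_i\otimes e_i .
\end{equation}
Then $0\preceq G_r\preceq I$, and $\ip{h-x}{G_r(h-x)}\le4r^2$ for all $h,x\in\Theta$.

\paragraph{Priors}
Suppose that $2/\sqrt{c_0}\le r<\kappa_1$; in particular $r>3$. By \eqref{eq:kappa} there is $A\in\mathcal A(r)$ with $\|P_rAP_r\|_\HS>r^2$. The operator $(A+G_r)/2$ satisfies the assumption of Lemma \ref{lem:trade} with $\|v\|\le r/2$ and $\delta=(1+4r^2)/2$. Hence $\widetilde A=(A+G_r)/4$ belongs to $\mathcal A(3r)$. Let $x$ and $v$ be as in \eqref{eq:adm} for $\widetilde A$.

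Let $b_i\ge0$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of the compression of $\widetilde A$ to $V_r\cap v^\perp$. This space has codimension at most one in $V_r$. The Hilbert--Schmidt norm is monotone on positive semidefinite matrices, so eigenvalue interlacing gives
$$S:=\sum_ib_i^2\ge r^4/16-1\ge r^4/25 .$$
Let $\nu_0$ be the point mass at $x$, and let $\nu_1$ be the law of
$$f=x+\xi,\qquad\xi=\sum_i\epsilon_i\sigma_iu_i,\qquad\sigma_i^2=c_0r^2b_i/S,$$
with independent uniform signs $\epsilon_i$. For every choice of signs, $\ip v\xi=0$ and $\ip\xi{\widetilde A\xi}=c_0r^2$. Since $\xi\in V_r$ and $G_r\preceq4\widetilde A$,
$$\|\xi\|_\Theta^2=r^{-2}\ip\xi{G_r\xi}\le4c_0\le(1-\gamma)^2 .$$
Together with $\|x\|_\Theta\le\gamma$, this gives $f\in\Theta$.

Next let $h\in C$ and $w=h-f$. As $\ip v{h-x}=\ip vw$, inequality \eqref{eq:adm} gives $\ip{h-x}{\widetilde A(h-x)}\le1+6r\|w\|$. Writing $\xi=(h-x)-w$, we get
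$$c_0r^2=\ip\xi{\widetilde A\xi}\le2+12r\|w\|+2\|w\|^2 .$$
Since $c_0r^2\ge4$, this is impossible if $\|w\|\le c_0r/30$. Thus $\dist(f,C)>c_0r/30$.

\paragraph{Statistical distance}
We have $\sum_i\sigma_i^4=c_0^2r^4/S\le25c_0^2\le(1-\eta)^2$. Therefore
$$4\,\TV(\PR_{\nu_0},\PR_{\nu_1})^2\le\chi^2(\PR_{\nu_1},\PR_{\nu_0})=\prod_i\cosh(\sigma_i^2)-1\le e^{(1-\eta)^2/2}-1\le(1-\eta)^2 .$$

\paragraph{Conclusion}
If $\kappa_1>2/\sqrt{c_0}$, then \eqref{eq:lecam} and $r\uparrow\kappa_1$ give $\rho^*\ge c_0\kappa_1/30$.

Otherwise two points suffice. In the compact case, let $x$ maximise $\ip\cdot{e_1}$ over $C$ and put $f=x+c_0e_1$. This lies in $\Theta$ because $a_1\ge1$ and $c_0\le1-\gamma$. In the unrestricted case, let $x$ be a boundary point of $C$ and let $f$ lie at distance $c_0$ from $x$ along an outer normal. In both cases $\dist(f,C)=c_0$ and $\TV(\PR_x,\PR_f)\le c_0<1-\eta$. Hence $\rho^*\ge c_0\ge c_0^{3/2}\kappa_1/2$.\qed

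\section{Proof of Corollaries \ref{cor:ell} and \ref{cor:sob}}
\paragraph{Two ellipsoids}
Let $r\ge n^{-1/2}$, $\mu=r\|T\|+r^2$ and $A_r=\mu(\mu I+T^2)^{-1}$. Let $x$ be an endpoint of a longest axis of $C$, with $x=0$ if $T=0$. The function $a\mapsto\mu a^2/(\mu+a^2)$ is increasing, so $x$ maximises $\ip h{A_rh}$ over $C$. Thus \eqref{eq:adm} holds for $A_r$ with $v=A_rx$. As $\|v\|=\mu\|T\|/(\mu+\|T\|^2)\le r$, we have $A_r\in\mathcal A(r)$.

Conversely, let $A\in\mathcal A(r)$. Averaging \eqref{eq:adm} over $h$ and $-h$ gives $\ip h{Ah}\le2r\|T\|+1/n\le2\mu$ on $C$, that is, $\|A^{1/2}T\|^2\le2\mu$. Hence $A^{1/2}(\mu I+T^2)A^{1/2}\preceq3\mu I$, which is equivalent to $A\preceq3A_r$. Therefore
$$\|P_rA_rP_r\|_\HS\le H(r)\le3\|P_rA_rP_r\|_\HS .$$
Since $H(3r)\le3H(r)$, the infimum in Corollary \ref{cor:ell} lies between $\kappa_1/3$ and $\kappa_1$. Theorems \ref{thm:UB} and \ref{thm:LB} with $m=1$ finish the proof.\qed

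\paragraph{Sobolev alternatives}
The semi-axes of $B_t(R)$ are $R2^{-jt}$, $j\ge2$, with multiplicity $2^j$. So $a_1\ge n^{-1/2}$ by assumption, and $\dim V_r\le2(R/r)^{1/t}$. Put $N=(n/\sqrt m)^{1/(2t+1/2)}$. For $m\le n^{1/(2t+1)}$,
\begin{equation}\label{eq:N}
N\ge m,\qquad\rho_{n,m}^2=N^{-2t}=\sqrt{mN}/n\ge m/n .
\end{equation}
As $H(r)^2\le\dim V_r$, a large enough multiple of $\rho_{n,m}$ satisfies both inequalities in \eqref{eq:kappa}. Hence $\kappa_m\lesssim\rho_{n,m}$.

For the lower bound, apply Lemma \ref{lem:trade} to $G_r$ from \eqref{eq:G} with $v=0$ and $\delta=4r^2$; by scaling, the lemma holds for every $n$. With \eqref{eq:scale} it gives $G_r/4\in\mathcal A(r)$. If $r<R4^{-t}$, the last level contained in $V_r$ has dimension at least $\frac12(R/r)^{1/t}$, and $G_r\succeq4^{-t}I$ on that level. So
$$H(r)\ge4^{-t-2}(R/r)^{1/(2t)} .$$
This exceeds $nr^2$ for all $r\le c\rho_{n,1}$ if $c=c(t,R)$ is small. Hence $\kappa_1\gtrsim\rho_{n,1}$, and the two theorems apply.\qed

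\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
If $m$ is bounded by a constant depending on $\eta$, both claims follow from Corollary \ref{cor:sob} with $C=\{h:\|h\|^2\le0\}$. We may therefore assume that $p=m-1$ is large.

\paragraph{Priors}
Let $J\ge2$ be minimal with $2^J\ge N$, where $N$ is as in \eqref{eq:N}. Select $p$ disjoint blocks of $k=\lfloor2^J/p\rfloor\ge1$ basis functions at level $J$. Let $\mathcal D$ be their span, and write $h_i$ for the component of $h\in\mathcal D$ in block $i$. Put
$$c_1=\min\{1/15,\ R^216^{-t}/8\},\qquad b=c_1/\sqrt k,\qquad\sigma^2=pkb/n .$$
We have $m/2\le p\le m$ and $N/2\le pk\le2^J\le4N$. So \eqref{eq:N} gives
$$c_1\rho_{n,m}^2/2\le\sigma^2\le2c_1\rho_{n,m}^2,\qquad4^{Jt}\sigma^2\le R^2/4 .$$
In particular, every $h\in\mathcal D$ with $\|h\|\le\sigma$ lies in $B_t(R/2)$.

For $u\in[0,1]^p$, let $\nu_u$ be the prior on $\mathcal D$ whose coefficients in block $i$ equal $\pm\sqrt{bu_i/n}$, with independent uniform signs. Under $\nu_u$ we have $\|f_i\|^2=\sigma^2u_i/p$. The likelihood ratios $L_u=\mathrm d\PR_{\nu_u}/\mathrm d\PR_0$ satisfy
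\begin{equation}\label{eq:LuLu}
\EW_0[L_uL_{u'}]=\prod_{i=1}^p\cosh^k\Big(b\sqrt{u_iu_i'}\Big)\le e^{pc_1^2/2}\le e^{p/400}.
\end{equation}

\paragraph{Part (a)}
We use random coding, as in Wyner's soft covering argument \cite{Wyn}. Let $M=\lceil e^{p/200}\rceil$ and let $u,u^1,\dots,u^M$ be independent and uniform on $\{0,1\}^p$. Let $\mathcal K$ consist of the quadratics
$$h\mapsto\sum_{i=1}^p\alpha_i\|h_i\|^2-\alpha_0,\qquad\alpha\in[0,\infty)^p,\quad\alpha_0\ge\frac{\sigma^2}p\max_j\ip\alpha{u^j},$$
with domain $\mathcal D$. This is a convex cone of dimension $m$. The corresponding set $C$ carries the prior $\nu_0=M^{-1}\sum_j\nu_{u^j}$. Taking $\alpha=(1,\dots,1)$ shows that $C\subseteq B_t(R/2)$. Let $\nu_1$ be the average of $\nu_u$ over $u$. By \eqref{eq:LuLu}, the expectation of $4\,\TV(\PR_{\nu_0},\PR_{\nu_1})^2$ over $u^1,\dots,u^M$ is at most
$$\EW\Big\|\frac1M\sum_jL_{u^j}-\EW_uL_u\Big\|_{L_2(\PR_0)}^2\le\frac{e^{p/400}}M\le e^{-p/400}.$$
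Call $u$ good if $\sum_iu_i\ge7p/16$ and $\max_j\ip u{u^j}\le3p/8$. By Hoeffding's inequality, $u$ fails to be good with probability at most $e^{-p/128}+Me^{-p/32}$. For large $p$ we can therefore fix $u^1,\dots,u^M$ such that
$$\TV(\PR_{\nu_0},\PR_{\nu_1})+\PR(u\text{ is not good})<1-\eta .$$
Let $u$ be good, and project onto the blocks with $u_i=1$. Taking $\alpha=u$ shows that every $h\in C$ has a projection of norm at most $\sigma\sqrt{3/8}$. Every $f$ in the support of $\nu_u$ has a projection of norm at least $\sigma\sqrt{7/16}$. So $\dist(f,C)>\sigma/21$, and \eqref{eq:lecam} proves (a).

\paragraph{Part (b)}
We use moment matching \cite{LNS,JN}. Let $L=\lceil4\log_2p\rceil$ and $w=4L^2/(4L^2+1)$. There are probability measures $\mu_0$ on $[0,w]$ and $\mu_1$ on $[0,w]\cup\{1\}$ whose moments agree up to order $L$, with $\mu_1(\{1\})\ge1/2$. Up to a shift, this is the lemma from \cite{JN} stated in \cite[Section 6.2.3]{BCG}. Put
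$$C=\{h\in\mathcal D:\ \|h_i\|^2\le\sigma^2w/p,\ i=1,\dots,p\}\subseteq B_t(R/2).$$
Let $\nu_0$ and $\nu_1$ be the averages of $\nu_u$ over $u\sim\mu_0^{\otimes p}$ and $u\sim\mu_1^{\otimes p}$, respectively. Then $\nu_0(C)=1$.

Expand $\cosh^k(b\sqrt z)=\sum_j\zeta_jz^j$. Comparing coefficients with $e^{kb^2z/2}$ gives $0\le\zeta_j\le2^{-j}$. By the identity in \eqref{eq:LuLu} for one block, the squared $L_2(\PR_0)$-distance between the two likelihood ratios of that block is
$$\sum_j\zeta_j\Big(\int z^j\,\mathrm d(\mu_1-\mu_0)(z)\Big)^2\le2^{-L}.$$
The blocks are independent, so $\TV(\PR_{\nu_0},\PR_{\nu_1})\le p2^{-L/2}\le1/p$. Under $\mu_1^{\otimes p}$, at least $p/4$ coordinates of $u$ equal $1$ with probability at least $1-e^{-p/8}$. In that event
$$\dist(f,C)\ge\frac\sigma2\big(1-\sqrt w\big)>\frac\sigma{20L^2}.$$
Now \eqref{eq:lecam} proves (b).\qed

\section{Proofs for Section \ref{sec:alt}}\label{sec:altproofs}
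\begin{proof}[Proof of Proposition \ref{prop:est}]
Take $r=\rho_{n,m}$ and $d=\dim V_r$, so that $d\lesssim N$. Normalise to $n=1$ and choose $\Lambda$ as in Section \ref{sec:concl}. By \eqref{eq:mgf}, the bound $\|P_rA_qP_r\|_\HS^2\le d$ and the first claim of Lemma \ref{lem:self}, Lemma \ref{lem:agg} applies with $b_0=2d+8D+8$, $b_1=8$ and any $\beta\le1/32$. With $y=\ln(26/\eta)$, put
$$r_0=\sqrt d+\sqrt{2y},\qquad k=\big\lceil\dist(\widehat f,C)/r_0\big\rceil,\qquad\beta_k=\min\Big\{\frac1{32},\frac{\sqrt m}{(k+1)r_0}\Big\}.$$
If $\|g\|\le r_0$, then $k$ takes one of at most three non-random values, each with $\sqrt D\le(k+1)r_0\le\sqrt D+3r_0$. Hence, with probability at least $1-13e^{-y}$,
$$|\widehat D_{\beta_k}-D|\lesssim\sqrt{mD}+\sqrt{md}+m,$$
with a constant depending on $\eta$. Let $\widehat\delta=\max(\widehat D_{\beta_k},0)^{1/2}$. If $|\widehat\delta^2-D|\le\alpha\sqrt D+\varepsilon^2$, then $|\widehat\delta-\sqrt D|\le\alpha+\varepsilon$, as one sees by treating $\sqrt D\ge\varepsilon$ and $\sqrt D<\varepsilon$ separately. Undoing the normalisation and using \eqref{eq:bias} and \eqref{eq:N},
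$$|\widehat\delta-\dist(f,C)|\lesssim r+\frac{(md)^{1/4}+\sqrt m}{\sqrt n}\lesssim\rho_{n,m}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:het}]
Take $n=1$. By \eqref{eq:env1}, the error is now
$$E_q=\ip{v_q}{g^{(1)}+g^{(2)}}+\ip{g^{(1)}}{A_qg^{(2)}} .$$
It is affine in each $g^{(i)}$. So replacing the two vectors in turn by standard Gaussian ones can only increase $\EW e^{\lambda E_q}$. For Gaussian vectors, $g^\pm=(g^{(1)}\pm g^{(2)})/\sqrt2$ are independent and
$$E_q=\sqrt2\ip{v_q}{g^+}+\tfrac12\ip{g^+}{A_qg^+}-\tfrac12\ip{g^-}{A_qg^-}.$$
The computation in \eqref{eq:mgf} gives $\ln\EW e^{\lambda E_q}\le\lambda^2\|P_rA_qP_r\|_\HS^2+2\lambda^2\|v_q\|^2$ for $|\lambda|\le1/4$. So the bound \eqref{eq:mgf} still holds. In the compact case, Section \ref{sec:UB} uses nothing else about the noise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonconvex}]
Take the priors of part (a) in Section \ref{sec:sharp} with $m=\lfloor n^{1/(2t+1)}\rfloor$. The prior $\nu_0$ has finite support $\{f^1,\dots,f^K\}\subseteq B_t(R/2)$. Choose distinct basis functions $\psi^1,\dots,\psi^K$ at levels above $J$. For $\varepsilon>0$ put $w_j=\ip h{\psi^j}/\varepsilon$, and consider the following five equations in $h$:
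$$\Big\|h-\sum_jw_j(f^j+\varepsilon\psi^j)\Big\|^2=0,\qquad\sum_jw_j=1,\qquad\sum_jw_j^2=1,$$
$$\sum_jjw_j^2=\sum_jjw_j,\qquad\sum_jj^2w_j^2=\Big(\sum_jjw_j\Big)^2 .$$
The last three imply that $(w_j^2)$ is a probability distribution on $\{1,\dots,K\}$ with variance zero. By the second, $w$ is then a standard basis vector. Hence the solution set is $C'=\{f^j+\varepsilon\psi^j:1\le j\le K\}$.

For small $\varepsilon$ we have $C'\subseteq B_t(R)$. Moving $\nu_0$ to $C'$ changes $\PR_{\nu_0}$ by at most $\varepsilon\sqrt n$ in total variation, and $\dist(f,C')\ge\dist(f,C)-\varepsilon$ for every $f$. So for small $\varepsilon$, \eqref{eq:lecam} gives $\rho^*(C',B_t(R))\ge\sigma/22\gtrsim n^{-t/(2t+1)}$.
\end{proof}

\end{document}
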